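# A LOCAL CONVERSE TO THE CURVATURE OBSTRUCTION AND THE FINITE-DEPTH ENTROPY OF DEEP SUBMODULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smooth extensions of Deep Submodular Functions (DSFs) have completely positive negative Hessians. We determine how nearly this condition describes their uniform limits, up to additive constants, in dimension $n\ge2$. Suppose that at one point a function has positive gradient and a negative Hessian in the interior of the completely positive cone. If it has Sobolev smoothness $s>n/2+2$, then near that point it is a limit of depth-two DSFs. Depth one fails even for $C^\infty$ functions. For $s<n/2+2$ there are $C^2$ counterexamples to every bounded depth, and to unbounded depth when $n\ge5$. We also measure the size of the class. As the depth increases through finite values, the $L^2$ metric entropy exponent of 1-Lipschitz DSF extensions converges to
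$$\beta_n=\min\Big\{\frac{4n}{n+7},\ \frac{2n}{n+1}\Big\}.$$
This exceeds the exponent of shallow networks and is smaller than the exponent $n/2$ allowed by complete positivity. The lower bound rests on an exact multiplication gate with nonnegative weights. For limits of unbounded depth, we bound the exponent by two.

## 1 INTRODUCTION

Deep Submodular Functions alternate nonnegative linear maps with concave nondecreasing activations (Dolhansky & Bilmes, 2016; Bilmes & Bai, 2017). The same network evaluated at fractional inputs gives a concave extension, which is used for optimization (Bai et al., 2018). Up to reflection and uniform limits, these extensions are the ReLU networks with nonnegative weights.

Anonymous (2027) proved that the negative Hessian of a smooth DSF extension is completely positive (CP), whatever the depth. That work uses the invariant to exclude functions and gives no converse. Two questions remain: when does CP curvature suffice, and how many of the functions with CP curvature can DSFs reach? Our answers concern continuous extensions and their uniform limits, with additive constants ignored.

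First, we prove a local converse and locate its smoothness threshold. At a point with positive gradient and negative Hessian in the interior of the CP cone, Sobolev smoothness $s>n/2+2$ makes a function locally a limit of depth-two DSFs. For such functions, no condition on higher derivatives adds an obstruction. The depth cannot be lowered to one. The threshold cannot be lowered at any bounded depth, nor at unbounded depth when $n\ge5$.

Second, we determine the limiting entropy exponent $\beta_n$ of finite-depth Lipschitz DSFs. Depth raises the exponent above its shallow value, but it stays below the value allowed by CP curvature. This gap is present already for $n=2,3,4$, where the Hessian test excludes no concave submodular function. The exponent also gives the limiting minimax rate for estimating a DSF extension.

Finally, we prove an entropy bound that is uniform in depth. It shows that the dependence on $n$ in the local converse is unavoidable even for classical smoothness: fewer than $n/2$ continuous derivatives do not suffice, however the depth grows.

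## 2 PRELIMINARIES

### 2.1 DSF extensions and their limits

Throughout, $n\ge2$, cubes are closed and axis-parallel, and Lipschitz constants refer to $\|\cdot\|_\infty$. A *depth-$K$ DSF extension* has inputs $z_i=x_i$, then $K$ layers of nodes $z_u=\varphi_u(\sum_v w_{uv}z_v)$, and output $\sum_u a_uz_u+\langle m_+,x\rangle$. All coefficients are nonnegative. Each $\varphi_u:\mathbb R_+\to\mathbb R_+$ is continuous, concave and nondecreasing, with $\varphi_u(0)=0$. Width is unrestricted.

**Definition 2.1 (Limit classes).** For a cube $Q\subset\mathbb R^n_+$, let $\mathcal D_K(Q)$ be the uniform closure on $Q$ of the depth-$K$ DSF extensions plus constants. Let $\mathcal D_\infty(Q)$ be the closure of $\bigcup_K\mathcal D_K(Q)$. A function is *locally of depth $K$ at $x_0$* if it lies in $\mathcal D_K(Q)$ for some cube $Q$ with $x_0$ in its interior.

Write $\mathcal{CP}_n=\operatorname{cone}\{vv^\top:v\in\mathbb R_+^n\}$. This cone is closed and has nonempty interior. Lemma 3.1 of Anonymous (2027) passes to distributional limits, so every $C^2$ member of $\mathcal D_\infty(Q)$ has $\nabla F\ge0$ and $-\nabla^2F\in\mathcal{CP}_n$.

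### 2.2 Smoothness and entropy

We write $H^s$ for the $L^2$ Sobolev space and $\tau(t)=\min(t,0)$. Put $Q_0=[0,1]^n$ and
$$\mathcal B_K=\{F\in\mathcal D_K(Q_0): F(0)=0,\ F\text{ is 1-Lipschitz}\},\qquad 1\le K\le\infty .$$
The *metric entropy* $\mathcal E_K(\varepsilon)$ is the logarithm of the least number of $L^2(Q_0)$ balls of radius $\varepsilon$ that cover $\mathcal B_K$. Positive constants $c,C$ may depend on $n$ and on fixed exponents and depths, but never on a scale parameter.

## 3 A LOCAL CONVERSE

### 3.1 Two layers suffice above the threshold

**Theorem 3.1 (Local converse).** *Let $s>n/2+2$, and let $F$ be of class $H^s$ near $x_0\in(0,\infty)^n$. If $\nabla F(x_0)\in(0,\infty)^n$ and $-\nabla^2F(x_0)\in\operatorname{int}\mathcal{CP}_n$, then $F$ is locally of depth two at $x_0$.*

The mechanism is the identity
$$\tau(a+\tau(b))+\tau(b+\tau(a))=\tau(a)+\tau(b)+\tau(a+b).\tag{1}$$
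The two depth-two units on the left are fundamental solutions of one third-order operator, with opposite signs. A negative coefficient on one can therefore be exchanged for a positive coefficient on the other, at the price of three ridge functions. An estimate for the Radon transform shows that the quadratic part of $F$ can absorb these ridges (Section B).

### 3.2 Counterexamples

**Theorem 3.2 (Necessary smoothness and depth).** *Fix $x_0,p\in(0,\infty)^n$ and $B\in\operatorname{int}\mathcal{CP}_n$. Each statement below holds for some $F$ with $\nabla F(x_0)=p$ and $-\nabla^2F(x_0)=B$.*

*(a) $F$ is $C^2$ and lies in $H^s_{\rm loc}$ for all $s<n/2+2$, but is not locally of any finite depth at $x_0$. If $n\ge5$, it is not locally of depth $\infty$.*

*(b) For a given integer $r$ with $2\le r<n/2$, $F$ is $C^r$ but not locally of depth $\infty$ at $x_0$.*

*(c) $F$ is $C^\infty$ but not locally of depth one at $x_0$.*

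All these functions are monotone and have CP curvature near $x_0$. Parts (a) and (b) follow from the entropy bounds below. The proof is in Section E. Lemma E.1 also shows that the neighborhood in Theorem 3.1 cannot be prescribed, even for $C^\infty$ functions.

## 4 METRIC ENTROPY

### 4.1 The finite-depth exponent

**Theorem 4.1 (Entropy exponent).** *Let $\beta_n=\min\{4n/(n+7),\,2n/(n+1)\}$ and $\eta>0$. As $\varepsilon\to0$:*

*(a) for every finite $K$, $\mathcal E_K(\varepsilon)=O(\varepsilon^{-\beta_n-\eta})$;*

*(b) for some finite $K=K(n,\eta)$, $\mathcal E_K(\varepsilon)=\Omega(\varepsilon^{-\beta_n+\eta})$.*

The two branches cross at $n=5$. The first comes from concavity, which makes the saturation set of each node convex. The second comes from monotonicity, which makes truncation Lipschitz in $H^s$ for $s<1/2$ (Section C).

| Lipschitz class | Exponent | $n=2$ | $n=3$ | $n=5$ |
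|---|---|---|---|---|
| Depth one (upper bound) | $2n/(n+3)$ | $4/5$ | $1$ | $5/4$ |
| Supremum over finite depths | $\beta_n$ | $8/9$ | $6/5$ | $5/3$ |
| Monotone with CP curvature | $n/2$ | $1$ | $3/2$ | $5/2$ |

The first row follows from Siegel & Xu (2024) and Lemma A.2. In the last row, the upper bound is due to Bronshtein (1976), and the bumps in Lemma E.1 attain it.

### 4.2 Multiplication without negative weights

A signed network multiplies by subtracting squares, which a DSF cannot do. We instead encode a complex function $a$ by a circle of DSFs
$$\Phi(z)+\rho(z)\operatorname{Re}(\zeta a),\qquad|\zeta|=1,$$
where $z$ is a fixed function with curved level sets. If $|a|=|b|=1$, one activation followed by a nonnegative average turns encodings of $a$ and $b$ into an encoding of $ab$. All unwanted harmonics cancel exactly.

Iterating this gate places increasingly detailed patterns along a level set of $z$. Averaging over shifts and tilts of $z$ then gives the packing in Theorem 4.1(b) (Section D).

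### 4.3 Unbounded depth and estimation

**Proposition 4.2 (Depth-independent bound).** *$\mathcal E_\infty(\varepsilon)=O(\varepsilon^{-2}\log^2(1/\varepsilon))$.*

The proof is in Section C.3. For estimation, suppose we observe $F(X_i)$ at $m$ independent uniform points of $Q_0$, with independent standard Gaussian noise. Let $R_K(m)$ be the minimax squared $L^2$ risk over $\mathcal B_K$.

**Corollary 4.3 (Minimax exponent).** *Let $\gamma_n=\max\{(n+7)/(3n+7),\,(n+1)/(2n+1)\}$. For every $\eta>0$ and all sufficiently large finite $K$,*
$$c\,m^{-\gamma_n-\eta}\le R_K(m)\le C\,m^{-\gamma_n+\eta}.$$

*Proof.* We use the entropy bounds of Yang & Barron (1999) for uniformly bounded classes. They give $R_K(m)\le C(\varepsilon^2+(1+\mathcal E_K(\varepsilon))/m)$. They also give $R_K(m)\ge\delta^2/8$ whenever $\mathcal E_K(\delta)\ge2\mathcal E_K(\varepsilon)+m\varepsilon^2+2\log2$. Apply Theorem 4.1 with a small $\eta'$, and take $\varepsilon=m^{-1/(2+\beta_n+\eta')}$ and $\delta=c\,\varepsilon^{(\beta_n+\eta')/(\beta_n-\eta')}$. The claim follows because $\gamma_n=2/(2+\beta_n)$. □

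## 5 RELATED WORK

**Deep submodular and nonnegative-weight networks.** Bilmes & Bai (2017) proved a strict depth hierarchy for DSF set functions. The CP invariant is due to Anonymous (2027). Bakaev et al. (2025) show that monotone ReLU networks have order-preserving gradients, and ask for a characterization of the class. They prove a depth-two converse for homogeneous piecewise linear functions in the plane by decomposing polygons into segments and triangles. Identity (1) is the classical instance of such a decomposition for a hexagon. Our converse treats smooth functions in every dimension.

**Entropy of network classes.** Siegel & Xu (2024) found the exponent $2n/(n+3)$ for shallow ReLU networks of bounded variation norm. For deep classes with signed weights, Nakhleh & Nowak (2026) give bounds between that exponent and two. A recent preprint (arXiv:2612.20642) separates depths under a norm constraint. Lower bounds that use signed weights do not transfer to DSFs. Our upper bounds use the familiar layerwise contraction method (Bartlett & Mendelson, 2002), in norms and orderings made available by nonnegativity.

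**Analytic tools.** Mao et al. (2024) use the Radon transform to embed $H^{(n+3)/2}$ into the signed shallow class. Our bound on line integrals is the classical Fourier argument from the study of Besicovitch sets (cf. Falconer, 1980). We also use the multiplier theorem of Strichartz (1967) and the entropy of convex sets (Bronshtein, 1976).

## 6 CONCLUSION

At points with positive gradient and interior CP curvature, two layers locally reproduce every function of Sobolev smoothness above $n/2+2$. Rougher functions meet a second obstruction, which comes from counting and is measured at finite depth by $\beta_n$. We have not settled the endpoint $s=n/2+2$, or Theorem 3.2(a) at unbounded depth for $n\le4$. The exponent of $\mathcal B_\infty$ also remains open, between $\beta_n$ and $\min(2,n/2)$.

## A NORMAL FORMS

Let $\mathcal P_0$ consist of the affine functions with nonnegative gradient. Let $\mathcal P_K$ consist of the finite sums $c+\sum_j\tau(g_j)$ with $c\in\mathbb R$ and $g_j\in\mathcal P_{K-1}$. On a cube we have $\mathcal P_{K-1}\subseteq\mathcal P_K$, because $g=c+\tau(g-c)$ for large $c$.

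**Lemma A.1.** *For finite $K\ge1$, $\mathcal D_K(Q)$ is the uniform closure of $\mathcal P_K$ on $Q$.*

*Proof.* A continuous concave nondecreasing function on a compact interval is a uniform limit of its piecewise linear interpolants. These have the form $c+\sum_ja_j\tau(t-c_j)$ with $a_j\ge0$, so induction gives one inclusion. Conversely, $\tau(g)-\tau(g(0))=\varphi(g-g(0))$, where $\varphi(t)=\tau(g(0)+t)-\tau(g(0))$ is a DSF activation. Induction gives the other inclusion. □

We use this description to define $\mathcal D_K(Q)$ for all cubes in $\mathbb R^n$. These classes are closed convex cones, so they contain nonnegative integrals of continuous families over compact parameter sets. They respect translations and positive dilations of $Q$. A continuous concave nondecreasing activation maps $\mathcal D_K$ into $\mathcal D_{K+1}$.

On $Q_0$, define
$$\mathcal N_0=\operatorname{conv}\{0,x_1-1,\dots,x_n-1\},\qquad \mathcal N_K=\operatorname{conv}\{\tau(g+c):g\in\mathcal N_{K-1},\ 0\le c\le1\},$$
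and $\mathcal N_\infty=\bigcup_K\mathcal N_K$. Their members are concave, nondecreasing and 1-Lipschitz, and vanish at $\mathbf 1$. Write $\mathrm{Aff}$ for the space of affine functions.

**Lemma A.2 (Normalization).** *Let $1\le K\le\infty$.*

*(a) If $F\in\mathcal B_K$, then $F-F(\mathbf 1)\in\overline{\mathcal N_K}$.*

*(b) If $F\in\mathcal D_K([-1,2]^n)$ is uniformly within $M>0$ of an affine function, then $F|_{Q_0}\in\mathrm{Aff}+8M\,\overline{\mathcal N_K}$.*

*Proof.* Let $\mu(g)$ be the right derivative of $t\mapsto g(t\mathbf 1)$ at zero. We claim that, for finite $K$,
$$g\in\mathcal P_K,\quad \mu(g)\le1\quad\Longrightarrow\quad g-g(\mathbf 1)\in\mathcal N_K.\tag{2}$$
This is clear for $K=0$. In $g=c+\sum_j\tau(g_j)$, terms with $g_j(0)\ge0$ or $\mu(g_j)=0$ are constant on $Q_0$. For the remaining terms put $\mu_j=\mu(g_j)$, so that $\sum_j\mu_j\le1$. By induction, $f_j=(g_j-g_j(\mathbf 1))/\mu_j\in\mathcal N_{K-1}$. Concavity gives $c_j=\max(g_j(\mathbf 1),0)/\mu_j\le1$. Then $g-g(\mathbf 1)=\sum_j\mu_j\tau(f_j+c_j)$, which proves (2).

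In what follows, if $K=\infty$ the approximant $g$ may have any finite depth.

(a) Choose $g\in\mathcal P_K$ within $\delta^2/2$ of $F$, and set $g_\delta(x)=g(\delta\mathbf 1+(1-\delta)x)$. Concavity gives $\mu(g_\delta)\le(1-\delta)(g(\delta\mathbf 1)-g(0))/\delta\le1$. Apply (2) and let $\delta\to0$.

(b) On $Q_0$, every $g\in\mathcal P_K$ is an affine function plus some $g^\circ\in\mathcal P_K$ that is constant near $\mathbf 1$. Indeed, a term $\tau(g_j)$ with $g_j(\mathbf 1)>0$ vanishes near $\mathbf 1$. Any other term equals $g_j$ on $Q_0$ and is handled by induction.

Suppose that $|g-\ell|\le2M$ on $[-1,2]^n$, with $\ell$ affine. The function $\gamma(t)=(g-\ell)(t\mathbf 1)$ is concave on $[-1,2]$, so $\mu(g^\circ)=\gamma'(0^+)-\gamma'(1^-)\le8M$. By (2), $g\in\mathrm{Aff}+8M\overline{\mathcal N_K}$. This set is closed because $\overline{\mathcal N_K}$ is compact. Let $g\to F$. □

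Part (a) reduces upper bounds on $\mathcal E_K$ to bounds for $\mathcal N_K$. Covering the additive constant costs only $O(\log(1/\varepsilon))$.

## B PROOF OF THEOREM 3.1

We may assume that $s=n/2+2+\eta$ with $0<\eta<1$. Put $Q_1=[-1,1]^n$. For continuous $u$, let $\kappa(u)\in[0,\infty]$ be the infimum of the numbers $t\ge0$ such that
$$u-\tfrac12x^\top Ax+t\langle\mathbf 1,x\rangle\in\mathcal D_2(Q_1)\quad\text{for some }A\in\mathcal{CP}_n\text{ with }\operatorname{tr}A\le t.$$
The functional $\kappa$ is sublinear. CP matrices of bounded trace form a compact set. Hence a finite infimum is attained, and $\kappa$ is lower semicontinuous under uniform convergence. We will show that $\kappa(u)\le C\|u\|_{H^s}$.

### B.1 Functions of two linear forms

**Lemma B.1.** *Let $\phi\in C_c^\infty(\mathbb R^2)$ and $\nu=\partial_a\partial_b(\partial_a-\partial_b)\phi$. Suppose the images of the measure $|\nu|\,da\,db$ under $a$, $b$ and $a+b$ have densities at most $M$. If $v,w\in[0,6]^n$, then*
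$$\kappa\big(\phi(\langle v,x\rangle,\langle w,x\rangle)\big)\le C(M+\|\nu\|_1).$$

*Proof.* Put
$$h_1=\tau(a+\tau(b))=\min(0,a,a+b),\qquad h_2=\tau(b+\tau(a))=\min(0,b,a+b).$$
Identity (1) follows by checking the signs of $a$, $b$ and $a+b$. Since $(\partial_a-\partial_b)h_2=-\mathbf 1[a>0]\mathbf 1[b<0]$, the distribution $\partial_a\partial_b(\partial_a-\partial_b)h_2$ is the Dirac mass at zero. Thus $\phi=h_2*\nu$. Write $\nu=\nu_+-\nu_-$. By (1),
$$\phi+r_1(a)+r_2(b)+r_3(a+b)=h_2*\nu_++h_1*\nu_-,$$
where $r_j$ is the convolution of $\tau$ with the corresponding marginal of $\nu_-$. After substituting $a=\langle v,x\rangle$ and $b=\langle w,x\rangle$, the right side lies in $\mathcal D_2(Q_1)$.

We have $0\le r_j'\le\|\nu\|_1$ and $-r_j''\le M$. With $M'=\|\nu\|_1+12nM$, the function $-r_j(t)-Mt^2/2+M't$ is concave and nondecreasing for $|t|\le12n$. Adding these three ridge functions gives
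$$\phi-\tfrac M2\big(a^2+b^2+(a+b)^2\big)+2M'(a+b)\in\mathcal D_2(Q_1).$$
The quadratic form is CP and has trace $O(M)$. Adding a linear function with nonnegative gradient completes the proof. □

**Lemma B.2.** *If $v,w\in[0,2]^n$ and $\phi\in C^\infty\cap H^{3+\eta}(\mathbb R^2)$, then $\kappa(\phi(\langle v,x\rangle,\langle w,x\rangle))\le C\|\phi\|_{H^{3+\eta}}$.*

*Proof.* After multiplying by a cutoff, we may assume that $\phi(y_1,y_2)$ is supported in a fixed disk. Let $\varrho$ be the sum of the absolute values of its third derivatives. Taking absolute values does not increase the Gagliardo seminorm of order $\eta$, so $\|\varrho\|_1+\|\varrho\|_{H^\eta}\le C\|\phi\|_{H^{3+\eta}}$.

Let $M(\theta)$ be the largest value of the marginal of $\varrho$ under $y_1+\theta y_2$. This marginal has Fourier transform $\lambda\mapsto\hat\varrho(\lambda,\lambda\theta)$. Fourier inversion and a change of variables give
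$$\int_0^2M(\theta)\,d\theta\le C\int_{\mathbb R^2}\frac{|\hat\varrho(\xi)|}{|\xi|}\,d\xi\le C\big(\|\varrho\|_1+\|\varrho\|_{H^\eta}\big).$$
The last step uses Cauchy–Schwarz on $|\xi|\ge1$. Some $\theta\in[0,1]$ therefore satisfies
$$M(\theta)+M(\theta+\tfrac12)+M(\theta+1)\le C\|\phi\|_{H^{3+\eta}}.$$
Apply Lemma B.1 in the coordinates $a=y_1+\theta y_2$ and $b=y_1+(\theta+1)y_2$. Their Jacobian is one, $|\nu|\le C\varrho$, and $a+b=2(y_1+(\theta+\frac12)y_2)$. □

### B.2 Decomposition into planes

**Lemma B.3.** *For every real $u\in H^s(\mathbb R^n)$, $\kappa(u)\le C\|u\|_{H^s}$.*

*Proof.* By density, Sobolev embedding and lower semicontinuity, we may assume that $u$ is Schwartz. Let $v=\mathbf 1/\sqrt n$, and let $\Sigma$ be the unit sphere of $v^\perp$. Fourier inversion in cylindrical coordinates gives
$$u(x)=\int_\Sigma\phi_\omega(\langle v,x\rangle,\langle\omega,x\rangle)\,d\omega,\qquad\hat\phi_\omega(\lambda,r)=c|r|^{n-2}\hat u(\lambda v+r\omega)\quad(\lambda,r\in\mathbb R).$$
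Each $\phi_\omega$ is real and smooth, and depends continuously on $\omega$ in every Sobolev norm. Since $d\xi=\frac12|r|^{n-2}d\lambda\,dr\,d\omega$,
$$\int_\Sigma\|\phi_\omega\|_{H^{3+\eta}}^2\,d\omega\le C\int(1+|\xi|^2)^{3+\eta}|\xi|^{n-2}|\hat u(\xi)|^2\,d\xi\le C\|u\|_{H^s}^2.$$
The vector $w=\omega+\sqrt n\,v$ lies in $[0,2]^n$, and passing from $(v,\omega)$ to $(v,w)$ is a fixed invertible change of variables. Lemma B.2, sublinearity, lower semicontinuity and Cauchy–Schwarz now give the claim. □

### B.3 Localization

Cut off $F$ so that $F\in H^s(\mathbb R^n)$. Put $p=\nabla F(x_0)$ and $B=-\nabla^2F(x_0)$, and write
$$F_\delta(x):=\delta^{-2}\big(F(x_0+\delta x)-F(x_0)\big)=\langle p/\delta,x\rangle-\tfrac12x^\top Bx+R_\delta(x).$$
Fix $\chi\in C_c^\infty$ equal to one on $Q_1$. We claim that $\|\chi R_\delta\|_{H^s}=O(\delta^\eta)$.

Split $F$ at frequency $1/\delta$. The rescaled high-frequency part has $H^s$ norm $O(\delta^{s-2-n/2})=O(\delta^\eta)$. Sobolev embedding gives the same bound for its Taylor coefficients of order at most two. Every derivative of order at least three of the rescaled low-frequency part is bounded by
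$$C\delta\int_{|\xi|\le1/\delta}|\xi|^3|\hat F(\xi)|\,d\xi=O(\delta^\eta).$$
Taylor's theorem proves the claim.

By Lemma B.3, $t=\kappa(\chi R_\delta)$ tends to zero. Let $A$ be a matrix attaining it. On $Q_1$,
$$F_\delta=\Big[R_\delta-\tfrac12x^\top Ax+t\langle\mathbf 1,x\rangle\Big]+\Big[\langle p/\delta-t\mathbf 1,x\rangle-\tfrac12x^\top(B-A)x\Big].$$
The first bracket lies in $\mathcal D_2$. For small $\delta$ we have $B-A=\sum_jv_jv_j^\top$ with $v_j\ge0$, and also $p/\delta-t\mathbf 1\ge(B-A)\mathbf 1$. The second bracket is then a linear function with nonnegative gradient plus
$$\sum_j\big(\langle v_j,\mathbf 1\rangle\langle v_j,x\rangle-\tfrac12\langle v_j,x\rangle^2\big).$$
Each summand is a concave nondecreasing ridge function on $Q_1$. Hence $F_\delta\in\mathcal D_2(Q_1)$, and $F\in\mathcal D_2(x_0+\delta Q_1)$. □

## C ENTROPY UPPER BOUNDS

For a subset $\mathcal A$ of a Hilbert space $H$, let $\mathrm{gw}_H(\mathcal A)$ be its Gaussian width. This is the supremum of $\mathbb E\max_{f\in\mathcal A'}W(f)$ over finite $\mathcal A'\subseteq\mathcal A$, where $W$ is the isonormal process. We use four standard facts (Ledoux & Talagrand, 1991).

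- Width is unchanged by convex hulls and is subadditive under Minkowski sums.
- An $L$-Lipschitz map between subsets of Hilbert spaces multiplies width by at most $L$ (Sudakov–Fernique).
- The entropy at radius $\delta$ is at most $C\,\mathrm{gw}_H(\mathcal A)^2/\delta^2$ (Sudakov).
- A bounded set with entropy $O(\delta^{-q})$, $q<2$, has finite width (Dudley).

Extend functions on $Q_0$ by even reflection to the torus $\mathbb T^n=(\mathbb R/2\mathbb Z)^n$. Suppose that $\mathcal N_K$ has finite width in $H^a(\mathbb T^n)$, where $a>0$. An $H^a$ ball of radius $\delta$ has $L^2$ entropy $O((\delta/\varepsilon)^{n/a})$ (Birman & Solomyak, 1967). Covering in two stages with $\delta=\varepsilon^{n/(n+2a)}$ bounds the $L^2$ entropy of $\mathcal N_K$ by
$$C\delta^{-2}+C(\delta/\varepsilon)^{n/a}=O(\varepsilon^{-2n/(n+2a)}).$$
Theorem 4.1(a) therefore follows from the next two lemmas.

### C.1 The monotonicity bound

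**Lemma C.1.** *For finite $K$ and $0<a<1/2$, $\mathrm{gw}_{H^a}(\mathcal N_K)<\infty$.*

*Proof.* Indicators of arcs are uniformly bounded multipliers on $H^a(\mathbb T)$ for $0<a<1/2$ (Strichartz, 1967). The squared $H^a(\mathbb T^n)$ norm is equivalent to $\sum_i\int\|f(\cdot,x_{-i})\|_{H^a(\mathbb T)}^2dx_{-i}$. Thus the indicators of sets that meet every coordinate circle in an arc are uniformly bounded multipliers on $H^a(\mathbb T^n)$. Empty and full arcs are allowed.

For $f,g\in\mathcal N_{K-1}+[0,1]$,
$$\tau(f)-\tau(g)=(f-g)\int_0^1\mathbf 1[\lambda f+(1-\lambda)g<0]\,d\lambda .$$
By monotonicity, each set in the integrand has the arc property. So $\tau$ is $H^a$-Lipschitz on this class, and $\mathrm{gw}(\mathcal N_K)\le C(\mathrm{gw}(\mathcal N_{K-1})+1)$. The polytope $\mathcal N_0$ has finite width. □

### C.2 The concavity bound

**Lemma C.2.** *For finite $K$, $n\le4$ and $1/2<a<(7-n)/4$, $\mathrm{gw}_{H^a}(\mathcal N_K)<\infty$.*

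*Proof.* Let $\mathcal C$ consist of the indicators of compact convex subsets of $[-1,1]^n$. Almost everywhere on $Q_0$,
$$\partial_i\tau(g+c)=(1-\mathbf 1_E)\,\partial_ig,\qquad E=\{g+c\ge0\},$$
and $E$ is convex. Intersections of convex sets are convex. Induction and reflection therefore place $\partial_i\mathcal N_K$ in $2^{K+n}$ times the absolutely convex hull of $\mathcal C$.

Put $r=a-1\in(-1/2,1/2)$. The $H^a$ norm is equivalent to the absolute value of the mean plus the $H^r$ norms of the first derivatives. It thus suffices to prove that $\mathrm{gw}_{H^r}(\mathcal C)<\infty$.

Let $E,E'$ be convex sets at Hausdorff distance at most $\delta$, and put $f=\mathbf 1_E-\mathbf 1_{E'}$. Enlarge each set by the segments $[-\delta,\delta]e_i$, one at a time. This covers $E\triangle E'$ by $2n$ sets, each of which meets all lines in some coordinate direction in length at most $2\delta$. Hence $\|f\|_1\le C\delta$. For the product Fejér kernel $J$ of order $2N$, it also gives $\|J*f\|_\infty\le CN\delta$. Therefore
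$$\sum_{\|k\|_\infty\le N}|\hat f(k)|^2\le C\langle J*f,f\rangle\le CN\delta^2 .$$
Coordinate sections of convex sets are intervals, so we also have $\sum_{\|k\|_\infty>N}|\hat f(k)|^2\le C/N$. Summing over dyadic $N$ gives
$$\|f\|_{H^r}^2\le C\sum_NN^{2r}\min(N\delta^2,N^{-1})\le C\delta^{1-2r}.$$
Compact convex subsets of a cube have Hausdorff entropy $O(\delta^{-(n-1)/2})$ (Bronshtein, 1976). The $H^r$ entropy exponent of $\mathcal C$ is thus at most $(n-1)/(1-2r)$. This is less than two because $r<(3-n)/4$, so Dudley's bound applies. □

### C.3 Proof of Proposition 4.2

Represent $f\in\mathcal N_K$, $K\ge1$, by a finite rooted tree with leaves in $\mathcal N_0$ and
$$f_u=\sum_{v\text{ child of }u}p_v\,\tau(f_v+c_v),\qquad p_v\ge0,\quad\sum_vp_v=1,\quad0\le c_v\le1 .$$
If $c_v>-f_v(0)$, lowering $c_v$ to $-f_v(0)$ leaves the term identically zero. We may therefore assume that $f_u(0)=\sum_vp_v(f_v(0)+c_v)$.

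Follow a random path with transition probabilities $p_v$. All values $f_u(0)$ lie in $[-1,0]$, so from any node the expected sum of the remaining $c_v$ is at most one. Let $t_v$ be the sum of the offsets from the root through $v$, with $t_{\rm root}=0$. When this sum first exceeds $3j-3$, it is at most $3j-2$. Markov's inequality and induction give $\Pr(t_{\rm leaf}>3j)\le2^{-j}$.

Replace each first node with $t_v>3j$ by the zero leaf. This changes $f$ uniformly by at most $2^{-j}$, and leaves $t_v\le3j+1$ everywhere. In the pruned tree, the functions $g_v=f_v+t_v$ satisfy
$$g_u=\sum_vp_v\min(g_v,t_u),$$
and the leaves lie in $\mathcal A_0=\mathcal N_0+[0,3j+1]$.

Take finitely many pruned trees, of arbitrary depths. List all their internal nodes by nonincreasing $t_u$, with children before parents. Call the resulting thresholds $\theta_1\ge\dots\ge\theta_L$, and set
$$\mathcal A_i=\operatorname{conv}\{\min(g,\theta_i):g\in\mathcal A_{i-1}\}.$$
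Truncation at a lower level absorbs earlier truncations at higher levels. By induction, the function $g_u$ at the $i$-th node lies in $\mathcal A_i$. Roots have threshold zero and are nonpositive, so all root functions lie in $\mathcal A_L$.

Truncation at a fixed level is 1-Lipschitz in $L^2$. Hence $\mathrm{gw}_{L^2}(\mathcal A_L)\le\mathrm{gw}_{L^2}(\mathcal A_0)\le Cj$, with $C$ independent of depth. The class of all pruned functions thus has width at most $Cj$. Take $j=\lceil\log_2(4/\varepsilon)\rceil$ and apply Sudakov's bound. □

## D ENTROPY LOWER BOUND

Put $d=n-1$, write $x=(y,x_n)$, and define
$$G(x)=x_n+\sum_{l=1}^d\big(2y_l-\tfrac12y_l^2\big).$$
A *phase* is a function $z=G+\langle v,y\rangle-t$ with $v\in[0,1]^d$ and $t\in\mathbb R$. If $r$ is real and $|r'|,|r''|\le1$, then $z+r(y_l)$ lies in $\mathcal D_1(Q_0)$ and has bounded Lipschitz constant.

**Definition D.1.** A nonempty set $\mathcal A$ of continuous complex functions of $y$ is *carried at scale $h\in(0,1]$*, with parameters $(K,C)$, if there are continuous $\Phi,\rho:\mathbb R\to\mathbb R$ such that:

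1. $0\le\rho\le Ch$ everywhere, and $\rho\ge h/C$ on $[-h,h]$.
2. For every phase $z$, every $a\in\mathcal A$ and every $|\zeta|=1$, the function $\Phi(z)+\rho(z)\operatorname{Re}(\zeta a(y))$ is a $C$-Lipschitz member of $\mathcal D_K(Q_0)$.

For a family indexed by a scale, we require parameters independent of that scale.

Averaging over $\pm\zeta$ and varying $x_n$ and $t$ shows that $\Phi$ is nondecreasing and $C$-Lipschitz. We may assume that $\Phi(0)=0$.

Write $\operatorname{aco}$ for the uniformly closed complex absolutely convex hull on $[0,1]^d$. Replacing $\rho$ by $\rho/\Lambda$ gives, for $\Lambda\ge1$,
$$\mathcal A\text{ is carried at scale }h\quad\Longrightarrow\quad\Lambda\operatorname{aco}\mathcal A\text{ is carried at scale }h/\Lambda.\tag{3}$$
In particular, the scale can always be lowered. A bounded factor $\Lambda$ can instead be absorbed into $C$.

### D.1 The multiplication gate

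**Lemma D.2.** *Let $\mathcal A_1,\mathcal A_2$ consist of functions of modulus one, and let both be carried at scale $h$ with parameters $(K,C)$. Then the set of products $\mathcal A_1\mathcal A_2$ is carried at scale $h$ with parameters $(K+1,C')$. Its profile $\rho$ is supported in $[-C'h,C'h]$, and $C'$ depends only on $C$ and $n$.*

*Proof.* Let $(\Phi_i,\rho_i)$ be the two profiles, and put $\Psi(z)=z+\Phi_1(z)+\Phi_2(z)$. Then $|z|\le|\Psi(z)|\le(2C+1)|z|$. Choose a smooth concave nondecreasing $\varphi_0$ whose second derivative has compact support and equals $-1$ on $[-4C-1,4C+1]$. The Lipschitz constant of $\varphi(t)=h\varphi_0(t/h)$ does not depend on $h$.

Fix $a_i\in\mathcal A_i$ and $|\zeta|=1$. For independent uniform $\zeta_1,\zeta_2$ on the unit circle, form
$$f=\mathbb E\Big[\big(1-\operatorname{Re}(\zeta\bar\zeta_1\bar\zeta_2)\big)\,\varphi\Big(\Psi(z)+\sum_{i=1}^2\rho_i(z)\operatorname{Re}(\zeta_ia_i)\Big)\Big].$$
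The weight lies in $[0,2]$. Thus $f$ lies in $\mathcal D_{K+1}$ and has bounded Lipschitz constant.

At a fixed point, substitute $\zeta_ia_i=e^{\mathrm i\alpha_i}$. The angles $\alpha_i$ are independent and uniform, and $\bar\zeta_i=a_ie^{-\mathrm i\alpha_i}$. The argument of $\varphi$ becomes
$$Z=\Psi(z)+\rho_1(z)\cos\alpha_1+\rho_2(z)\cos\alpha_2,$$
which is even in each angle. Hence $f=\Phi(z)+\rho(z)\operatorname{Re}(\zeta a_1a_2)$, where $\Phi=\mathbb E\varphi(Z)$ and
$$\rho=-\mathbb E[\cos\alpha_1\cos\alpha_2\,\varphi(Z)]=-\rho_1\rho_2\,\mathbb E[\sin^2\alpha_1\sin^2\alpha_2\,\varphi''(Z)].$$
The last equality is integration by parts in both angles. Neither $\Phi$ nor $\rho$ depends on $a_1$, $a_2$, $\zeta$ or the phase.

The formula gives $0\le\rho\le C'h$. If $|z|\le h$, then $|Z|\le(4C+1)h$, so $\rho=\rho_1\rho_2/(4h)\ge h/(4C^2)$. Finally, $|Z|\ge|z|-2Ch$ gives the support bound. □

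### D.2 Carrying all smooth patterns

For $N\ge1$, let $\mathcal S_N$ consist of the complex $C^{3d+1}$ functions on $\mathbb R^d$ whose derivatives of each order $i\le3d+1$ are bounded by $N^i$. Let $\mathcal U_{N,l}$ consist of the $C^2$ functions of $y_l$ alone that satisfy these bounds for $i\le2$. Put $\mathcal T_N=\mathcal U_{N,1}\cdots\mathcal U_{N,d}$.

The class $\mathcal U_{N,l}$ is carried at scale $N^{-2}$, with $\Phi(z)=z$ and $\rho=N^{-2}$. A real member $r$ of $\mathcal S_M$ or $\mathcal U_{N,l}$ is the sum of the two functions $e^{\pm\mathrm i\arccos(r/2)}$. These have modulus one and lie in a constant multiple of the same class. Splitting into real and imaginary parts, and using (3) and Lemma D.2, we obtain:

(P) *$\mathcal T_N$ is carried at scale $N^{-2}$. If $\mathcal S_M$ is carried at that scale, so is $\mathcal S_M\mathcal T_N$.*

**Lemma D.3.** *Let $1\le M\le N$ and $\eta>0$. On $[0,1]^d$,*
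$$\mathcal S_N\subseteq CN^d\operatorname{aco}\mathcal T_N,\qquad\mathcal S_N\subseteq CN^\eta(N/M)^{d/2}\operatorname{aco}(\mathcal S_M\mathcal T_N).$$

*Proof.* Choose a real $\psi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\psi(t-k)^2=1$. Put $\psi_{j,k}(t)=\psi(Nt-k)e^{\mathrm i\pi jNt}$. For $a\in\mathcal S_N$, expand each function $a(y)\prod_l\psi(Ny_l-k_l)$ in a Fourier series on its supporting cube. This gives
$$a=\sum_{j\in\mathbb Z^d}a_j,\qquad a_j=\sum_{k\in\{0,\dots,\lceil N\rceil\}^d}c_{j,k}\prod_l\psi_{j_l,k_l}(y_l),\qquad|c_{j,k}|\le C(1+|j|)^{-3d-1}.$$
Each product lies in $C(1+|j|)^{2d}\mathcal T_N$. Summing proves the first inclusion.

For the second, put $L=\lceil N/M\rceil$ and group the indices $k$ into blocks $I_p\subseteq Lp+\{0,\dots,L-1\}^d$. Fix $\chi\in C_c^\infty$ equal to one on $[-1,1]^d$. With independent random signs $X_{l,k}$, define
$$b_j=\prod_l\sum_kX_{l,k}\psi_{j_l,k}(y_l),\qquad A_{j,p}=\sum_{k\in I_p}c_{j,k}\prod_lX_{l,k_l},\qquad A_j=\sum_pA_{j,p}\,\chi(Ny/L-p).$$
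The sign monomials are orthonormal, and the $p$-th cutoff equals one on the supports of the terms in block $p$. Hence $a_j=\mathbb E[A_jb_j]$.

Bounded overlap gives $b_j\in C(1+|j|)^{2d}\mathcal T_N$ and $A_j\in C\max_p|A_{j,p}|\,\mathcal S_M$. Khintchine's inequality, applied $d$ times, gives
$$\|A_{j,p}\|_{L^q}\le C_qL^{d/2}(1+|j|)^{-3d-1}\qquad(q\ge2).$$
There are $O(N^d)$ blocks. Taking $q\ge d/\eta$, we get $\mathbb E\max_p|A_{j,p}|\le CN^\eta L^{d/2}(1+|j|)^{-3d-1}$. Summing over $j$ proves the second inclusion. □

**Lemma D.4.** *For every $\sigma>\max(2,d/2)$, the family $\mathcal S_N$ is carried at scale $N^{-\sigma}$.*

*Proof.* Call $\sigma$ admissible if the conclusion holds. Any number larger than an admissible one is admissible. By (3), (P) and Lemma D.3, $d+2$ is admissible.

If $\sigma\ge2$ is admissible, take $M=N^{2/\sigma}$. The same three facts show that $\sigma'+\eta$ is admissible for every $\eta>0$, where
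$$\sigma'=2+\frac d2\Big(1-\frac2\sigma\Big)=\sigma-\frac{(\sigma-2)(\sigma-d/2)}{\sigma}.$$
This map is continuous, and $\sigma'<\sigma$ whenever $\sigma>\max(2,d/2)$. The infimum of the admissible exponents is therefore at most $\max(2,d/2)$. □

### D.3 Proof of Theorem 4.1(b)

Fix $\sigma>\max(2,d/2)$. Let $N$ be large, and put $M=N^{1/\sigma}$. By Lemma D.4, $\mathcal S_M$ is carried at scale $1/N$. So is the constant function $1$, with $\Phi=0$ and $\rho=1/N$.

Decompose $\mathcal S_M$ into functions of modulus one as above, and multiply them by $1$ using Lemma D.2. We may then assume that $\rho$ is supported in $[-C/N,C/N]$. Put $\lambda_0=N/(2C)$. Since $\rho\ge0$, its transform $\hat\rho(\lambda)=\int\rho(z)e^{-\mathrm i\lambda z}dz$ satisfies
$$|\hat\rho(\lambda)|\ge cN^{-2}\qquad(\lambda_0\le\lambda\le2\lambda_0).\tag{4}$$

The shear $x\mapsto(G(x),y)$ preserves volume. The image of $Q_0$ contains a cube $Q'$ of fixed side $\ell$. Let $\mathcal V$ be a grid in $[0,1]^d$ with spacing $3M/\lambda_0$, so that $T:=|\mathcal V|\asymp(N/M)^d$. For $v\in\mathcal V$, set
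$$\Gamma_v=\{(\lambda,\xi)\in(2\pi/\ell)\mathbb Z^n:\ \lambda_0\le\lambda\le2\lambda_0,\ \|\xi-\lambda v\|_\infty\le M\}.$$
These sets are disjoint and have size comparable to $D:=NM^d$. Their union $\Gamma$ has size comparable to $N^n$. For $X\in\{\pm1\}^\Gamma$, define
$$P_v(t,y)=\theta\sum_{(\lambda,\xi)\in\Gamma_v}X_{\lambda,\xi}\,e^{\mathrm i\lambda t+\mathrm i\langle\xi-\lambda v,y\rangle},\qquad\theta=\frac{c_0}{\sqrt{D\log N}}.$$

In the variables $(t-\langle v,y\rangle,y)$, each $P_v$ is a trigonometric polynomial of degree $O(N)$. Apply Hoeffding's inequality on a grid of polynomial size in $N$. For a small constant $c_0$, at least half of all $X$ satisfy $\|P_v\|_\infty\le1$ for every $v$. Call these $X$ good. The spectrum of $P_v(t,\cdot)$ lies in $[-M,M]^d$, so Bernstein's inequality gives $P_v(t,\cdot)\in\mathcal S_M$ for good $X$.

Put $G_v=G+\langle v,y\rangle$. Let $I$ be a fixed bounded interval containing the unit neighborhoods of all ranges $G_v(Q_0)$. For good $X$,
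$$F_X=\frac1T\sum_{v\in\mathcal V}\int_I\big[\Phi(G_v-t)+\rho(G_v-t)\operatorname{Re}P_v(t,y)\big]\,dt$$
is a $C$-Lipschitz member of $\mathcal D_K(Q_0)$, with $K$ and $C$ independent of $N$. Evaluating the integral gives
$$F_X=F_*+\frac\theta T\operatorname{Re}\sum_{(\lambda,\xi)\in\Gamma}X_{\lambda,\xi}\,\hat\rho(\lambda)\,e^{\mathrm i\lambda G+\mathrm i\langle\xi,y\rangle},$$
where $F_*$ does not depend on $X$.

Greedy selection yields $e^{cN^n}$ good sign vectors at pairwise Hamming distance at least $|\Gamma|/4$. Since all $\lambda$ are positive, the real summands are orthogonal on $Q'$ to one another and to constants. By (4), the corresponding functions $(F_X-F_X(0))/C\in\mathcal B_K$ have pairwise $L^2$ distance at least
$$c\,\frac\theta T\,N^{-2}\sqrt{TD}\ \ge\ c\,(\log N)^{-1/2}\,N^{-2-\frac d2(1-1/\sigma)}.$$
This holds for all large $N$. Thus $\mathcal E_K(\varepsilon)=\Omega(\varepsilon^{-\beta})$ whenever
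$$\beta<\frac{n}{2+\frac d2(1-1/\sigma)}.$$
As $\sigma$ decreases to $\max(2,d/2)$, the right side tends to $4n/(n+7)$ for $n\le5$, and to $2n/(n+1)$ for $n\ge5$. □

## E PROOF OF THEOREM 3.2

Put $q(x)=-\frac12x^\top Bx$.

**Lemma E.1 (Small excluded perturbations).** *Let $r\ge2$ be an integer. Suppose that $K=1$, or that $K$ is finite and $r<n/\beta_n$, or that $K=\infty$ and $r<n/2$. For every $\eta\in(0,1]$ there is $u\in C_c^\infty((0,1)^n)$ with $\|u\|_{C^r}\le\eta$ such that*
$$q+u+\ell\notin\mathcal D_K([-1,2]^n)\qquad\text{for every affine }\ell .$$

*Proof.* Suppose not. By Lemma A.2(b), every such $u$ satisfies
$$q+u\in\mathrm{Aff}+C\,\overline{\mathcal N_K}\quad\text{on }Q_0.\tag{5}$$

In the second and third cases, Section C bounds the entropy of $\overline{\mathcal N_K}$ by $O(\varepsilon^{-\beta})$ for some $\beta<n/r$. Choose a nonzero $\psi\in C_c^\infty((0,1)^n)$ that is orthogonal to $\mathrm{Aff}$ and has $\|\psi\|_{C^r}\le1$. The functions
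$$u=\eta N^{-r}\sum_{k\in\{0,\dots,N-1\}^n}\pm\,\psi(Nx-k)$$
have $C^r$ norm at most $\eta$. Among them are $e^{cN^n}$ functions at pairwise $L^2$ distance at least $c\eta N^{-r}$. Projecting (5) orthogonally to $\mathrm{Aff}$ gives $N^n=O(N^{r\beta})$, a contradiction.

Now let $K=1$. Fix a nonzero real $\psi\in C_c^\infty((0,1)^n)$ and put $L_N(f)=\int f\psi\,e^{\mathrm iN(x_1-x_2)}dx$. A ridge function with nonnegative normal is constant along $(\theta,\theta-1,0,\dots,0)$ for some $\theta\in[0,1]$. The derivative of $x_1-x_2$ along this vector is one. Repeated integration by parts gives $|L_N(f)|\le CN^{-r-1}$ uniformly on $\overline{\mathcal N_1}$.

The same bound holds for $q$, and for the affine term in (5), which is uniformly bounded. Hence $|L_N(u)|\le CN^{-r-1}$. However, $u=c\eta N^{-r}\psi\cos(N(x_1-x_2))$ has $C^r$ norm at most $\eta$ for small $c$, and $|L_N(u)|\asymp N^{-r}$. This is again a contradiction. □

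To prove the theorem, put $x_j=x_0+2^{-j}\mathbf 1$ and choose $0<\delta_j\le2^{-j-4}$ for $j\ge1$. The cubes $Q^{(j)}=x_j+\delta_j[-1,2]^n$ are disjoint and converge to $x_0$. With $u_j$ from Lemma E.1, define
$$F(x)=\langle p,x-x_0\rangle+q(x-x_0)+\sum_{j\ge1}\delta_j^2\,u_j\Big(\frac{x-x_j}{\delta_j}\Big).$$
After rescaling, the restriction of $F$ to $Q^{(j)}$ is $q+u_j$ plus an affine function. Every neighborhood of $x_0$ contains all but finitely many of these cubes. Whenever the series converges in $C^2$, $F$ has the required derivatives at $x_0$.

(a) Take $r=2$, which is allowed because $\beta_n<n/2$. Choose $u_j$ with $\|u_j\|_{C^2}\le2^{-j}$ for $K=j$, or for $K=\infty$ if $n\ge5$. The $j$-th summand has $C^2$ norm at most $2^{-j}$. For $s\ge0$, its $H^s$ norm is at most $\delta_j^{\,n/2+2-s}\|u_j\|_{H^s}$. Now choose $\delta_j$ so that this is at most $2^{-j}$ for $s=n/2+2-1/j$. The series converges in $C^2$ and in every $H^s$ with $s<n/2+2$.

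(b) Fix $\delta_j=2^{-j-4}$. Choose $u_j$ for $K=\infty$ so that the $j$-th summand has $C^r$ norm at most $2^{-j}$. The series converges in $C^r$.

(c) Fix the same $\delta_j$. Choose $u_j$ for $K=1$ so that the $j$-th summand has $C^{j+1}$ norm at most $2^{-j}$. The series converges in $C^\infty$. □
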